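\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathrm T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Scale-Free Regulated State Synchronization of Discrete-Time Agents\\ under Unknown Input Delays: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the synchronization theorems of Liu, Nojavanzadeh, Saberi, Saberi and Stoorvogel, for both full- and partial-state coupling. The agents are identical, stabilizable and detectable, and have their poles in the closed unit disc. Each is reachable from the exosystem, knows the input actually applied to it, and exchanges protocol variables with its neighbors. The theorems state that one low-gain protocol synchronizes every such network for all constant input delays up to $\bar\kappa$, provided $\bar\kappa\omega_{\max}<\pi/2$, where $\omega_{\max}$ is the largest frequency of a pole on the unit circle. Our proof substitutes a hypothetical unstable mode into the Riccati equation and lets the gain tend to zero. It needs no stability criterion for delay systems and no frequency sweep.
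\end{abstract}

\section{Introduction}

The synchronization problem for a multi-agent system (MAS) asks for local protocols that bring all agents to a common trajectory; see the book \cite{ren} or the survey \cite{olfati}. We consider identical agents that measure only relative outputs and whose inputs act after an unknown delay.

For agents of general order, Wang et al.\ used low-gain feedback to handle a uniform delay in continuous time \cite{wang-c} and in discrete time \cite{wang-d}. Zhang, Saberi and Stoorvogel \cite{zhang} allowed the delays to differ between agents. For a single plant, truncated predictor feedback offers a different low-gain design \cite{zhou}. Liu et al.\ \cite{source} added an exchange of protocol variables and obtained \emph{scale-free} protocols, whose parameters depend on neither the graph nor the number of agents. Their Theorems 1 and 2 are the results proved here.

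The proof in \cite{source} first establishes stability without delay. It then invokes a criterion from \cite{zhang}, which transfers stability to the delayed system if no characteristic root crosses the unit circle as the delay grows. To exclude crossings it splits the circle into two frequency ranges, treating one by a singular value estimate and the other by the disc margin theorem of \cite{lee}. The later paper \cite{hetero} follows the same route. (We have not consulted the text of the related journal article \cite{journal}.)

We examine an unstable mode directly. As the gain vanishes, such a mode must approach a pole $e^{\jj\omega}$ of the agent, and the Riccati equation then forces $2\rho\cos(\kappa\omega)\le1$, where $\kappa$ is the delay and $\rho$ is the gain multiplier. The choice of $\rho$ rules this out. The resulting proof has the following features.
\begin{itemize}
\item The delay-free step, the crossing criterion and the splitting of frequencies all disappear. The delay is handled in Lemma~\ref{lem:delay} by one substitution and one limit.
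\item The auxiliary facts on the low-gain limit and on the graph are proved as well. Apart from elementary linear algebra, we quote only the existence of the Riccati solution that defines the protocol.
\item Nothing is lost: the protocols, the delay bound and the range of $\rho$ are those of \cite{source}.
\end{itemize}

The protocols and the error coordinates are due to \cite{source}, and the individual tools are classical. Inequality \eqref{margin} below is the disc margin of \cite{lee}, which belongs to the line of Kalman's inequality \cite{kalman,shaked}. Lemma~\ref{lem:low} is a basic fact of low-gain design \cite{lin}; see also \cite{ichikawa}. Lemma~\ref{lem:graph} is the usual maximal-entry argument for diagonally dominant matrices \cite{taussky}. Confining the unstable roots of a delay equation to a compact set is also an old device \cite{mori}. Our contribution is the short route: applying the margin inequality at the unstable root itself.

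\subsection*{Notations and definitions}

We write $\jj=\sqrt{-1}$, $\otimes$ for the Kronecker product, $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_{\min}$ for the smallest singular value. For $P\ge0$ and a complex vector $x$, let $\|x\|_P^2=x^*Px$. \emph{Schur stable} means that all eigenvalues have modulus less than one. A symbol without its agent index denotes the stacked vector over all agents.

A graph on $\{1,\dots,N\}$ is given by weights $a_{ij}\ge0$ with $a_{ii}=0$; it has an edge from $j$ to $i$ when $a_{ij}>0$. Its in-degrees are $d_i=\sum_ja_{ij}$ and its Laplacian is $L=\diag\{d_i\}-[a_{ij}]$.

\section{Problem Formulation}

The agents and the exosystem are
\begin{equation}\label{agents}
\begin{aligned}
x_i(k+1)&=Ax_i(k)+Bu_i(k-\kappa_i), & y_i(k)&=Cx_i(k),\qquad i=1,\dots,N,\\
x_r(k+1)&=Ax_r(k), & y_r(k)&=Cx_r(k),
\end{aligned}
\end{equation}
with real matrices, $x_i\in\R^n$, $u_i\in\R^m$, and unknown constant delays $\kappa_i\in\{0,\dots,\bar\kappa\}$. Initial states and past inputs are arbitrary. The coupling is called \emph{full-state} if $C=I$ and \emph{partial-state} in general.

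\begin{assumption}\label{ass}
The pair $(A,B)$ is stabilizable, the pair $(C,A)$ is detectable, and no eigenvalue of $A$ has modulus greater than one.
\end{assumption}

The agents in a nonempty set $\mathscr C$ measure their output relative to $y_r$. Put $\iota_i=1$ for $i\in\mathscr C$ and $\iota_i=0$ otherwise.

\begin{definition}
$\mathbb G^N_{\mathscr C}$ is the set of graphs on $N$ nodes in which every node belongs to $\mathscr C$ or can be reached from $\mathscr C$ by a directed path.
\end{definition}

Define
\[
M=[m_{ij}]=\diag\{2+d_i\}^{-1}\bigl(L+\diag\{\iota_i\}\bigr),\qquad \bar D=[\bar d_{ij}]=I-M,\qquad \tilde x_i=x_i-x_r .
\]
Agent $i$ receives two signals from the network. The first is the relative measurement
\begin{equation}\label{zeta}
\bar\zeta^d_i=\frac{1}{2+d_i}\Bigl[\sum_{j}a_{ij}(y_i-y_j)+\iota_i(y_i-y_r)\Bigr]=\sum_jm_{ij}C\tilde x_j .
\end{equation}
The second is $\hat\zeta_i=\sum_jm_{ij}\xi_j$, where $\xi_j$ is a variable transmitted by the protocol of agent $j$.

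\begin{remark}
The brackets in \eqref{zeta} are missing from equations (9) and (10) of \cite{source}. The closed-loop equations of that paper use the bracketed form, and Section~\ref{sec:ex} shows that this is the necessary reading.
\end{remark}

\begin{problem}\label{prob}
From $(A,B,C)$ and $\bar\kappa$ alone, construct a protocol
\begin{equation}\label{form}
\begin{aligned}
x_{c,i}(k+1)&=A_cx_{c,i}(k)+B_cu_i(k-\kappa_i)+C_c\bar\zeta_i^d(k)+D_c\hat\zeta_i(k),\\
u_i(k)&=F_cx_{c,i}(k),\qquad \xi_i(k)=H_cx_{c,i}(k)\in\R^n,
\end{aligned}
\end{equation}
that achieves \emph{scalable regulated state synchronization}. This means that $\tilde x(k)\to0$ for every $N$, every $\mathscr C$, every graph in $\mathbb G^N_{\mathscr C}$, all delays $\kappa_i\in\{0,\dots,\bar\kappa\}$ and all initial data.
\end{problem}

As in \cite{source}, the protocol uses the applied input $u_i(k-\kappa_i)$, but not the value of $\kappa_i$.

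\section{Protocol Design}

We prove the result for full-state coupling first. The partial-state case then requires only one more error equation.

\subsection{Full-state coupling}

Let $\omega_{\max}$ be the largest $\omega\in[0,\pi]$ for which $e^{\jj\omega}$ is an eigenvalue of $A$, with $\omega_{\max}=0$ if there is none. Since $(A,B)$ is stabilizable, for each $\eps\in(0,1]$ the Riccati equation
\begin{equation}\label{are}
P_\eps=A\T P_\eps A-K_\eps\T R_\eps K_\eps+\eps I,\qquad
R_\eps=I+B\T P_\eps B,\qquad K_\eps=R_\eps^{-1}B\T P_\eps A,
\end{equation}
has a unique positive definite solution $P_\eps$ \cite{lancaster}. The protocol of \cite{source} is
\begin{equation}\label{full}
\begin{aligned}
\chi_i(k+1)&=A\chi_i(k)+Bu_i(k-\kappa_i)+A\bar\zeta^d_i(k)-A\hat\zeta_i(k),\\
u_i(k)&=-\rho K_\eps\chi_i(k),\qquad \xi_i(k)=\chi_i(k).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm1}
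Let the MAS \eqref{agents} satisfy Assumption~\ref{ass} with $C=I$, and suppose that
\begin{equation}\label{bound}
\bar\kappa\,\omega_{\max}<\frac{\pi}{2}.
\end{equation}
Then Problem~\ref{prob} is solvable. Specifically, for every
\begin{equation}\label{rho}
\rho>\frac{1}{2\cos(\bar\kappa\,\omega_{\max})}
\end{equation}
there is an $\eps^*\in(0,1]$, depending only on $A$, $B$, $\bar\kappa$ and $\rho$, such that \eqref{full} achieves scalable regulated state synchronization for all $\eps\in(0,\eps^*]$.
\end{theorem}

The choice $\rho=2/\cos(\bar\kappa\omega_{\max})$ exceeds $1$ and makes both parameters functions of the agent model and $\bar\kappa$, as the statements in \cite{source} require.

The proof uses three lemmas. The first two rest on completing the square: for all $x\in\C^n$ and $w\in\C^m$,
\begin{equation}\label{square}
\|Ax+Bw\|_{P_\eps}^2-\|x\|_{P_\eps}^2+\eps\|x\|^2+\|w\|^2=\|w+K_\eps x\|_{R_\eps}^2 .
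\end{equation}
Indeed, by \eqref{are} both sides expand to $\|K_\eps x\|^2_{R_\eps}+2\re(w^*R_\eps K_\eps x)+\|w\|^2_{R_\eps}$.

\begin{lemma}\label{lem:low}
Under Assumption~\ref{ass}, $P_\eps\to0$ as $\eps\to0$. Hence $K_\eps\to0$ and $R_\eps\to I$.
\end{lemma}

\begin{proof}
Fix $G$ with $A+BG$ Schur stable. Summing \eqref{square} along $x(k)=(A+BG)^kx$, $w(k)=Gx(k)$ gives
\[
\|x\|^2_{P_\eps}\le\sum_{k\ge0}\bigl(\|x(k)\|^2+\|Gx(k)\|^2\bigr),
\]
so $P_\eps$ is bounded. Let $P_0\ge0$ be any limit point as $\eps\to0$. It satisfies \eqref{are} and \eqref{square} with $\eps=0$, and we must show that $P_0=0$.

Otherwise, take a basis of $\C^n$ that makes $A$ upper triangular, and let $v$ be the first basis vector with $y:=P_0v\ne0$. Then $Av-\mu v\in\ker P_0$ for an eigenvalue $\mu$ of $A$. With $x=v$ and $w=0$, identity \eqref{square} reads
\[
(|\mu|^2-1)\|v\|^2_{P_0}=\|K_0v\|^2_{R_0}.
\]
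Since $|\mu|\le1$ and $\|v\|_{P_0}>0$, we get $|\mu|=1$ and $K_0v=0$. As $P_0Av=\mu y$, the formulas \eqref{are} applied to $v$ now give $B\T y=0$ and $y=\mu A\T y$. Thus $(A+BG)\T y=\mu^{-1}y$, contrary to the choice of $G$.
\end{proof}

\begin{lemma}\label{lem:delay}
Under Assumption~\ref{ass}, \eqref{bound} and \eqref{rho}, there is an $\eps^*\in(0,1]$ such that
\begin{equation}\label{single}
x(k+1)=Ax(k)-\rho BK_\eps x(k-\kappa)
\end{equation}
is exponentially stable for all $\eps\in(0,\eps^*]$ and all $\kappa\in\{0,\dots,\bar\kappa\}$.
\end{lemma}

\begin{proof}
There are finitely many delays, so we may fix $\kappa$. Equation \eqref{single} is a finite-dimensional linear system with state $(x(k),\dots,x(k-\kappa))$. If it is not exponentially stable, it has a solution $x(k)=z^kv$ with $|z|\ge1$ and $\|v\|=1$. That is,
\begin{equation}\label{mode}
zv=Av-\lambda BK_\eps v,\qquad \lambda=\rho z^{-\kappa},\qquad |\lambda|\le\rho .
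\end{equation}
With $x=v$ and $w=-\lambda K_\eps v$, identity \eqref{square} reads
\[
(|z|^2-1)\|v\|_{P_\eps}^2+\eps+|\lambda|^2\|K_\eps v\|^2=|1-\lambda|^2\|K_\eps v\|^2_{R_\eps}.
\]
The left side is positive, so $K_\eps v\ne0$. Dropping the first two terms and dividing by $\|K_\eps v\|^2$ yields
\begin{equation}\label{margin}
|\lambda|^2\le|1-\lambda|^2\,\|R_\eps\| .
\end{equation}

Suppose that such a mode exists along a sequence $\eps\to0$. By \eqref{mode} and Lemma~\ref{lem:low}, $zv-Av\to0$. Hence $z$ is bounded, and along a subsequence it converges to an eigenvalue of $A$ of modulus at least one. Since $A$ is real and satisfies Assumption~\ref{ass}, this eigenvalue is $e^{\jj\omega}$ with $|\omega|\le\omega_{\max}$. In the limit, \eqref{margin} becomes $|\lambda|\le|1-\lambda|$ with $\lambda=\rho e^{-\jj\kappa\omega}$, which says
\[
2\rho\cos(\kappa\omega)\le1 .
\]
But $|\kappa\omega|\le\bar\kappa\omega_{\max}<\pi/2$, so this contradicts \eqref{rho}.
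\end{proof}

\begin{lemma}\label{lem:graph}
For every graph in $\mathbb G^N_{\mathscr C}$, the matrix $\bar D$ is Schur stable.
\end{lemma}

\begin{proof}
The entries of $\bar D$ are nonnegative, $\bar d_{ij}>0$ whenever $a_{ij}>0$, and row $i$ sums to $1-\iota_i/(2+d_i)$. Suppose $\bar Dv=\mu v$ with $|\mu|\ge1$ and $\max_i|v_i|=1$. At a node with $|v_i|=1$,
\[
1\le\sum_j\bar d_{ij}|v_j|\le1-\frac{\iota_i}{2+d_i}.
\]
So $i\notin\mathscr C$, and $|v_j|=1$ whenever $a_{ij}>0$. Repeating this backwards along a path from $\mathscr C$ to $i$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Take $\eps^*$ from Lemma~\ref{lem:delay}, which does not involve the network, and let $\eps\in(0,\eps^*]$. Put $e=\tilde x-\chi$. The applied input enters $\tilde x_i$ and $\chi_i$ in the same way, and $\bar\zeta^d-\hat\zeta=(M\otimes I)e$. Therefore
\[
e(k+1)=(\bar D\otimes A)e(k).
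\]
The eigenvalues of $\bar D\otimes A$ are products of those of $\bar D$ and $A$, so this matrix is Schur stable by Lemma~\ref{lem:graph} and Assumption~\ref{ass}. Thus $e(k)\to0$. For $k\ge\bar\kappa$,
\begin{equation}\label{cascade}
\tilde x_i(k+1)=A\tilde x_i(k)-\rho BK_\eps\tilde x_i(k-\kappa_i)+\rho BK_\eps e_i(k-\kappa_i).
\end{equation}
This is the exponentially stable system \eqref{single} driven by an input that tends to zero. Hence $\tilde x_i(k)\to0$.
\end{proof}

\subsection{Partial-state coupling}

Choose any $F$ with $A-FC$ Schur stable. The protocol of \cite{source} is now
\begin{equation}\label{partial}
\begin{aligned}
\hat x_i(k+1)&=A\hat x_i(k)+B\hat\zeta_{i2}(k)+F\bigl(\bar\zeta^d_i(k)-C\hat x_i(k)\bigr),\\
\chi_i(k+1)&=A\chi_i(k)+Bu_i(k-\kappa_i)+A\hat x_i(k)-A\hat\zeta_{i1}(k),\\
u_i(k)&=-\rho K_\eps\chi_i(k),
\end{aligned}
\end{equation}
where $\hat\zeta_{i1}(k)=\sum_jm_{ij}\chi_j(k)$ and $\hat\zeta_{i2}(k)=\sum_jm_{ij}u_j(k-\kappa_j)$.

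\begin{theorem}\label{thm2}
Let the MAS \eqref{agents} satisfy Assumption~\ref{ass} and \eqref{bound}. For every $\rho$ satisfying \eqref{rho} there is an $\eps^*\in(0,1]$, depending only on $A$, $B$, $\bar\kappa$ and $\rho$, such that \eqref{partial} achieves scalable regulated state synchronization for all $\eps\in(0,\eps^*]$. Moreover, Problem~\ref{prob} is solvable.
\end{theorem}

\begin{proof}
Take $\eps^*$ from Lemma~\ref{lem:delay}, and put $e=\tilde x-\chi$ and $\bar e=(M\otimes I)\tilde x-\hat x$. The applied inputs cancel in both differences, leaving
\[
\bar e(k+1)=\bigl(I\otimes(A-FC)\bigr)\bar e(k),\qquad
e(k+1)=(\bar D\otimes A)e(k)+(I\otimes A)\bar e(k).
\]
So $\bar e(k)\to0$, and then $e(k)\to0$. Equation \eqref{cascade} is unchanged and gives $\tilde x_i(k)\to0$.

Protocol \eqref{partial} transmits the applied input, which the form \eqref{form} does not literally allow. To meet that form, use instead
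\[
\begin{aligned}
\alpha_i(k+1)&=(A-FC)\alpha_i(k)+Bu_i(k-\kappa_i),\\
\beta_i(k+1)&=(A-FC)\beta_i(k)+F\bar\zeta^d_i(k),\\
\chi_i(k+1)&=A\chi_i(k)+Bu_i(k-\kappa_i)+A\beta_i(k)-A\hat\zeta_i(k),
\end{aligned}
\]
with $u_i=-\rho K_\eps\chi_i$ and $\xi_i=\chi_i-\alpha_i$. Then $\chi$ and $\hat x:=\beta+(M\otimes I)\alpha$ satisfy \eqref{partial}, so this protocol solves Problem~\ref{prob}.
\end{proof}

\section{Implementation and Examples}

The proofs are complete, and nothing in this section is needed for them.

\subsection{Implementation}

Although Lemma~\ref{lem:delay} argues by contradiction, its proof gives an explicit test for $\eps$. Under the hypotheses of that lemma, let
\[
\delta=\min_{\kappa\in\{0,\dots,\bar\kappa\}}\ \min_{|z|\ge1}\ \max\bigl\{\sigma_{\min}(zI-A),\ 2\rho\re(z^{-\kappa})-1\bigr\}.
\]
The function being minimized is continuous and tends to infinity with $|z|$. Its second entry is positive wherever the first vanishes, so $\delta>0$. At an unstable mode, \eqref{mode} bounds the first entry by $\rho\|BK_\eps\|$. The second entry equals $|\lambda|^2-|1-\lambda|^2$, which \eqref{margin} bounds by $(1+\rho)^2\|B\T P_\eps B\|$. Both protocols therefore work whenever
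\[
\max\bigl\{\rho\|BK_\eps\|,\ (1+\rho)^2\|B\T P_\eps B\|\bigr\}<\delta .
\]

\subsection{Examples}\label{sec:ex}

\begin{enumerate}
\item \emph{For protocol \eqref{full}, the inequality \eqref{bound} must be strict.} Let $A$ be the planar rotation by $\pi/2$, $B=C=I$ and $\kappa=\bar\kappa=1$. Then $P_\eps$ is a multiple of $I$, and $\rho K_\eps=gA$ with $g>0$. Along an eigenvector of $A$ with eigenvalue $\jj$, system \eqref{single} has the characteristic root $z=\jj\,(1+\sqrt{1+4\jj g})/2$. The principal square root has real part greater than $1$, so $|z|>1$. Synchronization thus fails for all $\rho>0$ and $\eps>0$, even when $e\equiv0$.

\item \emph{The brackets in \eqref{zeta} are needed.} Take $A=B=C=1$ and two agents, both in $\mathscr C$, with $a_{12}=a_{21}=d$ and $\kappa_1=\kappa_2=1$. If the term $\iota_i(y_i-y_r)$ is left unscaled, the closed-loop solutions on which the two agents agree have the characteristic factor $(z-1)\bigl(z-1+\frac1{2+d}\bigr)+\rho K_\eps$. For large $d$ its constant term exceeds $1$, so it has a root outside the unit disc.
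\end{enumerate}

\begin{thebibliography}{99}

\bibitem{ichikawa} A. Ichikawa. Null controllability with vanishing energy for discrete-time systems. \emph{Systems \& Control Letters}, 57, 2008.

\bibitem{kalman} R.E. Kalman. When is a linear control system optimal? \emph{J. Basic Engineering}, 86:51--60, 1964.

\bibitem{lancaster} P. Lancaster and L. Rodman. \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.

\bibitem{lee} J. Lee, J.-S. Kim, and H. Shim. Disc margins of the discrete-time LQR and its application to consensus problem. \emph{Int. J. Systems Science}, 43(10):1891--1900, 2012.

\bibitem{lin} Z. Lin, A. Saberi, and A.A. Stoorvogel. Semi-global stabilization of linear discrete-time systems subject to input saturation via linear feedback: an ARE-based approach. \emph{IEEE Trans. Aut. Contr.}, 41(8):1203--1207, 1996.

\bibitem{source} Z. Liu, D. Nojavanzadeh, D. Saberi, A. Saberi, and A.A. Stoorvogel. Regulated state synchronization for discrete-time homogeneous networks of non-introspective agents in presence of unknown non-uniform input delays: a scale-free protocol design. arXiv:2002.06577, 2020.

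\bibitem{journal} Z. Liu, D. Nojavanzadeh, D. Saberi, A. Saberi, and A.A. Stoorvogel. Scale-free protocol design for regulated state synchronization of homogeneous multi-agent systems with unknown and non-uniform input delays. \emph{Systems \& Control Letters}, 152:104927, 2021.

\bibitem{mori} T. Mori and H. Kokame. Stability of $\dot x(t)=Ax(t)+Bx(t-\tau)$. \emph{IEEE Trans. Aut. Contr.}, 34(4):460--462, 1989.

\bibitem{hetero} D. Nojavanzadeh, Z. Liu, A. Saberi, and A.A. Stoorvogel. Scale-free protocol design for output synchronization of heterogeneous multi-agent subject to unknown, non-uniform and arbitrarily large input delays. arXiv:2004.13014, 2020.

\bibitem{olfati} R. Olfati-Saber, J.A. Fax, and R.M. Murray. Consensus and cooperation in networked multi-agent systems. \emph{Proc. of the IEEE}, 95(1):215--233, 2007.

\bibitem{ren} W. Ren and Y. Cao. \emph{Distributed Coordination of Multi-agent Networks}. Springer, 2011.

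\bibitem{shaked} U. Shaked. Guaranteed stability margins for the discrete-time linear quadratic optimal regulator. \emph{IEEE Trans. Aut. Contr.}, 31(2):162--165, 1986.

\bibitem{taussky} O. Taussky. A recurring theorem on determinants. \emph{Amer. Math. Monthly}, 56:672--676, 1949.

\bibitem{wang-c} X. Wang, A. Saberi, A.A. Stoorvogel, H.F. Grip, and T. Yang. Consensus in the network with uniform constant communication delay. \emph{Automatica}, 49(8):2461--2467, 2013.

\bibitem{wang-d} X. Wang, A. Saberi, A.A. Stoorvogel, H.F. Grip, and T. Yang. Synchronization in a network of identical discrete-time agents with uniform constant communication delay. \emph{Int. J. Robust and Nonlinear Control}, 24, 2014.

\bibitem{zhang} M. Zhang, A. Saberi, and A.A. Stoorvogel. Synchronization in a network of identical continuous- or discrete-time agents with unknown nonuniform constant input delay. \emph{Int. J. Robust and Nonlinear Control}, 28, 2018.

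\bibitem{zhou} B. Zhou, Z.-Y. Li, and Z. Lin. Stabilization of discrete-time systems with multiple actuator delays and saturations. \emph{IEEE Trans. Circuits and Systems I}, 60(2):389--400, 2013.

\end{thebibliography}

\end{document}
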